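\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumerate,float}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimal Dual Function Momentum Removes the Noise Horizon of Randomized Sparse Kaczmarz Above a Damping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bound for the randomized sparse Kaczmarz method with minimal dual function momentum (RaSK-MM) has a noise horizon for every value of its damping parameter $\gamma$. We show that, for large enough $\gamma$, the momentum learns the least-squares residual and the method converges exactly. If $A$ has $m$ rows and $\gamma>(m-1)\|A\|_2^2$, the iterates converge almost surely to the regularized least-squares solution. This holds for every right-hand side and every strongly convex objective, with constraints allowed, whenever that solution exists. The rate is linear under a standard error bound. The order $m\|A\|_2^2$ is necessary for mean-square stability in the worst case, and we give an example in which a small $\gamma$ prevents convergence almost surely. Incoherent systems need much less damping. For an inconsistent system and a finite objective with the error bound, and after one full-gradient step, the threshold can be multiplied by the largest leverage score of the augmented matrix, up to logarithmic factors. Convergence then holds with high probability and with a better rate bound.
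\end{abstract}

\section{Introduction}
Measured data $\tilde b\in\R^m$ rarely lie in the range of the measurement matrix $A\in\R^{m\times n}$ when the equations are redundant. The part of the noise inside the range cannot be told apart from a change of the unknown. The remaining part can be, and a solver should remove it. We therefore consider
\begin{equation}\label{eq:problem}
\hat x=\arg\min\Big\{f(x)\ \Big|\ x\in\arg\min_{x'\in\operatorname{dom}f}\|Ax'-\tilde b\|\Big\},
\end{equation}
where $f$ is $1$-strongly convex. The main example is $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$. If $f$ is finite and the noise is orthogonal to the range of $A$, then $\hat x$ is the solution for noiseless data.

The randomized Kaczmarz method \cite{SV} and its sparse version RaSK \cite{SL} solve \eqref{eq:problem} for consistent systems. On inconsistent systems they stall at a convergence horizon \cite{Needell,SL}. They can be equipped with heavy ball momentum chosen by a minimal-error principle \cite{ZHSX,LW}, which requires exact data. Zhang, Zeng, Wang and Zhang \cite{ZZWZ} lifted this requirement by working with the perturbed dual function $\tilde\Psi(y)=f^*(A^Ty)-\ip{y}{\tilde b}$. Their RaSK-MM method samples a row $i_k$ uniformly and, apart from two degenerate cases (Remark \ref{rem:method}), computes
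\begin{equation}\label{eq:mm}
\begin{aligned}
v_{k+1}&=\arg\min\Big\{\ip{\nabla\tilde\Psi(y_k)}{v}+\tfrac L2\|v\|^2\ \Big|\ v\in\operatorname{span}\{e_{i_k},v_k\}\Big\},\\
y_{k+1}&=y_k+v_{k+1},\qquad x_{k+1}=\nabla f^*(A^Ty_{k+1}).
\end{aligned}
\end{equation}
Here $L=2\gamma+\|A\|_2^2$, and $\gamma>0$ is a damping parameter.

For the sparse objective, unit-norm rows and noise of norm $\delta$, Theorem 4.3 of \cite{ZZWZ} gives the contraction factor $1-\sigma^2/(2mL)$ and the additive term $\delta^2/(4\gamma)$, where $\sigma$ is an error bound constant. The resulting horizon exceeds $m\delta^2/\sigma^2$ for every $\gamma$, even for noise orthogonal to the range. Removing it is posed there as an open problem.

We show that the update \eqref{eq:mm} already contains a mechanism for doing so. Let $f$ be finite and put $\xi=\tilde b-A\hat x$. If $x_k=\hat x$ and $v_k=\xi/L$, then $v_{k+1}=\xi/L$ whichever row is sampled. Since $A^T\xi=0$, the primal iterate does not move. So the least-squares solution is a fixed point without sampling noise, along which the dual iterate runs off to infinity. We determine conditions under which this fixed point attracts the iteration.

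Our contributions are the following.
\begin{enumerate}[(a)]
\item If $\gamma>(m-1)\|A\|_2^2$ and \eqref{eq:problem} has a solution, then $x_k\to\hat x$ almost surely. The objective may include constraints. Under the error bound \eqref{eq:EB} the rate is linear (Theorem \ref{th:global}). A corollary covers quantile sampling when the corruptions are large and the quantile matches their number.
\item Let $\mu^2\le1$ be the largest leverage score of $[A,\tilde b]$. Suppose that $f$ is finite, the error bound holds, the system is inconsistent, and the first step uses the full gradient. Then $\gamma$ of order $m\mu^2\|A\|_2^2$, up to logarithms, gives linear convergence to $\hat x$ with high probability (Theorem \ref{th:fast}). For incoherent systems this replaces $m$ by about the rank of $A$.
\item Some damping is necessary. For unit-norm rows and every integer value of $\|A\|_2^2$ in $[2,m]$, there is a system whose solution is unstable in mean square for all $\gamma<(m-9)\|A\|_2^2/16$. For $\|A\|_2^2=2$ and suitable small $\gamma$, convergence has probability zero (Theorem \ref{th:lower}).
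\end{enumerate}

\subsection{The related work}
\subsubsection{Kaczmarz methods for inconsistent systems}
The horizon can be reduced by underrelaxation \cite{CEG} or by tail averaging \cite{EGW}, at the price of sublinear convergence. It can be removed when each query returns independent noise \cite{TTL}. Averaged quantile methods are studied in \cite{SR}. Extended Kaczmarz methods converge linearly to the minimum-norm \cite{ZF} or sparse \cite{SLTW} least-squares solution, but they also use the columns of $A$.

The closest recent work is by Xie, Qi and Han \cite{XQH}. They use residual-tracking control variates to reach the minimum-norm least-squares solution from rows alone, and they give an accelerated extension. We do not claim to improve their complexity for quadratic $f$. Our results concern general strongly convex objectives and an adaptive momentum method with no added correction.

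\subsubsection{Aggregated gradients and gradient tracking}
In Section \ref{sec:method} we write RaSK-MM as a table of residuals that is rescaled at every step. Without the rescaling and for quadratic $f$, this is the stochastic average gradient method \cite{SLB}; see also \cite{HMR}. The proof of Theorem \ref{th:global} follows the usual idea of absorbing the error of a stale gradient into the descent \cite{GOP}. Projecting a gradient onto the previous direction and a random direction also appears in zeroth-order optimization \cite{MMGS,CWZ}. Theorem \ref{th:fast} uses the standard energy and cross term for Polyak's heavy ball dynamics \cite{Polyak}. The additional difficulty is the rescaling factor, which is random and has no a priori bound.

\subsection{Organization}
Section \ref{sec:prelim} collects the facts about the dual problem that we need. Section \ref{sec:method} rewrites the method. Section \ref{sec:conv} proves the convergence theorems, Section \ref{sec:lower} gives the counterexamples, and Section \ref{sec:end} concludes.

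\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Notation}
We assume $m\ge2$ and $A\ne0$. The rows of $A$ are $a_i^T$, its range is $\mathcal R(A)$, and $P$ is the orthogonal projector onto $\mathcal R(A)$. The $e_i$ are standard basis vectors, and $\|\cdot\|$ is the Euclidean norm. The indices $i_k$ are independent and uniform on $\{1,\dots,m\}$, and $\E_k$ is the expectation given $i_0,\dots,i_{k-1}$. We write
\[
\Lambda=\|A\|_2^2,\qquad L=2\gamma+\Lambda,\qquad \eta=1/L,\qquad \omega=\Lambda/L,\qquad \theta=m/L .
\]

\subsection{Convex analysis tools}
Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $1$-strongly convex. Its conjugate $f^*$ is differentiable, and \cite{BC}
\begin{equation}\label{eq:coco}
\ip{x^*-z^*}{\nabla f^*(x^*)-\nabla f^*(z^*)}\ge\|\nabla f^*(x^*)-\nabla f^*(z^*)\|^2 .
\end{equation}
For $x^*\in\partial f(x)$, the Bregman distance is $D_f^{x^*}(x,z)=f(z)-f(x)-\ip{x^*}{z-x}\ge\frac12\|x-z\|^2$.

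\subsection{The dual of the least-squares problem}
We assume that the inner minimum in \eqref{eq:problem} is attained. This is automatic if $\operatorname{dom}f$ is polyhedral or compact, and in particular if $f$ is finite. Put
\[
\hat b=A\hat x,\qquad \xi=\tilde b-\hat b .
\]
Then $\hat b$ is the projection of $\tilde b$ onto the convex set $A(\operatorname{dom}f)$, so
\begin{equation}\label{eq:obtuse}
\ip{\xi}{Ax-\hat b}\le0\qquad(x\in\operatorname{dom}f).
\end{equation}
If $f$ is finite, then $\hat b=P\tilde b$ and $A^T\xi=0$. For $y\in\R^m$ and $x=\nabla f^*(A^Ty)$ define
\[
D(y)=f^*(A^Ty)-\ip{y}{\hat b}+f(\hat x)=D_f^{A^Ty}(x,\hat x).
\]
The function $D$ is convex and nonnegative, and it depends only on $Py$. Its gradient $\nabla D(y)=Ax-\hat b$ is $\Lambda$-Lipschitz. Hence
\begin{equation}\label{eq:smooth}
\|\nabla D(y)\|^2\le2\Lambda D(y),\qquad D(y')\le2D(y)+\Lambda\|P(y'-y)\|^2 .
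\end{equation}
For linear rates we assume the error bound
\begin{equation}\label{eq:EB}
\sigma^2D(y)\le\|\nabla D(y)\|^2\quad\text{for all }y\in\R^m,\qquad 0<\sigma\le\|A\|_2,
\end{equation}
and we put $\kappa=\|A\|_2/\sigma$.

\begin{lemma}[Lemma 3.1, \cite{SL}]
Let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ and $\hat b\ne0$. Let $\tilde\sigma_{\min}$ be the smallest nonzero singular value among all column submatrices of $A$, and let $|\hat x|_{\min}$ be the smallest modulus of a nonzero entry of $\hat x$. Then \eqref{eq:EB} holds with $\sigma^2=\tilde\sigma_{\min}^2|\hat x|_{\min}/(|\hat x|_{\min}+2\lambda)$.
\end{lemma}

The next lemma is the familiar passage from \eqref{eq:EB} to quadratic growth \cite{KNS}.

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:EB}. Then $\mathcal Y=\{y\mid D(y)=0\}$ is nonempty. Let $\bar y$ denote $y$ minus its projection onto $\mathcal Y$. Then
\[
\|\bar y\|^2\le4D(y)/\sigma^2,\qquad \ip{\bar y}{\nabla D(y)}\ge D(y),\qquad \|\bar y-\bar y'\|\le\|P(y-y')\| .
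\]
\end{lemma}
\begin{proof}
Along the flow $\dot y=-\nabla D(y)$ we have $\frac{d}{dt}D\le-\sigma^2D$, and $\frac{d}{dt}\sqrt D\le-\frac\sigma2\|\dot y\|$ while $D>0$. So the flow converges to a point of $\mathcal Y$ along a path of length at most $2\sqrt{D(y)}/\sigma$. The second inequality is convexity. For the third, $\mathcal Y$ is invariant under translation by the kernel of $A^T$, so $\bar y$ depends only on $Py$, and the map $y\mapsto\bar y$ is nonexpansive.
\end{proof}

\section{The method}\label{sec:method}
Put $u_k=-Lv_k$ and $g_k=\nabla\tilde\Psi(y_k)=Ax_k-\tilde b$. Completing the square in \eqref{eq:mm} shows that
\begin{equation}\label{eq:proj}
u_{k+1}\text{ is the orthogonal projection of }g_k\text{ onto }\operatorname{span}\{e_{i_k},u_k\},\qquad y_{k+1}=y_k-\eta u_{k+1}.
\end{equation}
Thus $u_k$ estimates the whole residual vector. Each step replaces one entry by the current residual and multiplies the other entries by the momentum parameter $w_k$.

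\begin{algorithm}[H]
\caption{RaSK-MM in residual form}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $\tilde b$, $\gamma>0$, and $y_0,u_0\in\R^m$
\For{$k=0,1,2,\dots$}
\State $x_k=\nabla f^*(A^Ty_k)$, $g_k=Ax_k-\tilde b$
\State sample $i=i_k$ uniformly from $\{1,\dots,m\}$
\State $w_k=\dfrac{\ip{g_k}{u_k}-g_{k,i}u_{k,i}}{\|u_k\|^2-u_{k,i}^2}$, or $w_k=1$ if the denominator is zero
\State $u_{k+1}=w_ku_k+(g_{k,i}-w_ku_{k,i})e_i$
\State $y_{k+1}=y_k-\eta u_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:method}
\begin{enumerate}[(a)]
\item The step \eqref{eq:proj} equals the step of Algorithm 1 in \cite{ZZWZ} whenever $v_k\ne0$ and $g_{k,i_k}\ne0$. That algorithm takes a plain Kaczmarz step if $v_k=0$ and omits $e_{i_k}$ from the span if $g_{k,i_k}=0$. We use \eqref{eq:proj} in all cases.
\item The full residual need not be formed, because $\ip{g_k}{u_k}=\ip{x_k}{A^Tu_k}-\ip{\tilde b}{u_k}$. One can update $A^Ty_k$, $A^Tu_k$, $\ip{\tilde b}{u_k}$ and $\|u_k\|^2$ recursively and store $u_k$ as a scalar times a vector. A step then costs one row, one evaluation of $\nabla f^*$, and $O(n)$ amortized operations.
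\end{enumerate}
\end{remark}

\section{Convergence analysis}\label{sec:conv}
Set $y_{-1}=y_0+\eta u_0$. For $k\ge-1$ write $D_k=D(y_k)$ and $r_k=\nabla D(y_k)=g_k+\xi$. Convexity gives
\begin{equation}\label{eq:Dstep}
D_k-D_{k-1}\le-\eta\ip{r_k}{u_k}\qquad(k\ge0).
\end{equation}

\subsection{The convergence analysis for arbitrary systems}
Define
\[
G_k=\|g_k\|^2-\|\xi\|^2,\qquad z_k=g_k-u_k,\qquad V_k=G_k+\|z_k\|^2 .
\]
By \eqref{eq:obtuse}, $G_k=\|r_k\|^2-2\ip{r_k}{\xi}\ge\|r_k\|^2$.

\begin{theorem}\label{th:global}
Suppose that \eqref{eq:problem} has a solution and that $\gamma>(m-1)\Lambda$. Let $y_0,u_0$ be arbitrary, and put
\[
\vartheta=1-\frac{(m-1)\Lambda}{\gamma},\qquad \mathcal E_k=D_{k-1}+\frac{m}{\vartheta L}V_k .
\]
\begin{enumerate}[(a)]
\item The sequence $\mathcal E_k$ is a nonnegative supermartingale, $x_k\to\hat x$ almost surely, and
\[
\E\|Ax_k-\tilde b\|^2-\|A\hat x-\tilde b\|^2\le\frac{2L\mathcal E_0}{k+1}.
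\]
\item If \eqref{eq:EB} holds, then
\[
\tfrac12\E\|x_k-\hat x\|^2\le\E D_k\le\Big(1+\frac1{T_1}\Big)^{-k}\mathcal E_0,\qquad T_1=\frac{2L}{\sigma^2}+\frac{2m}{\vartheta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z^+=g_k-u_{k+1}$ and $\Delta=g_{k+1}-g_k$. The vector $u_k+z_{k,i_k}e_{i_k}$ lies in the span in \eqref{eq:proj}. Hence $\|z^+\|^2\le\|z_k\|^2-z_{k,i_k}^2$, and
\[
\E_k\|z^+\|^2\le(1-1/m)\|z_k\|^2 .
\]
By \eqref{eq:coco}, $-\eta\ip{u_{k+1}}{\Delta}\ge\|x_{k+1}-x_k\|^2\ge\|\Delta\|^2/\Lambda$. Since $g_k=u_{k+1}+z^+$ and $z_{k+1}=z^++\Delta$, we obtain
\begin{align*}
V_{k+1}&=G_k+\|z^+\|^2+2\ip{u_{k+1}}{\Delta}+4\ip{z^+}{\Delta}+2\|\Delta\|^2\\
&\le G_k+\|z^+\|^2+4\ip{z^+}{\Delta}-\frac{4\gamma}{\Lambda}\|\Delta\|^2
\le G_k+\Big(1+\frac\Lambda\gamma\Big)\|z^+\|^2 .
\end{align*}
As $(1+\Lambda/\gamma)(1-1/m)=1-\vartheta/m$, this gives
\begin{equation}\label{eq:V}
\E_kV_{k+1}\le V_k-\frac\vartheta m\|z_k\|^2 .
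\end{equation}
Next, $\ip{r_k}{g_k}=\frac12(G_k+\|r_k\|^2)$. So \eqref{eq:Dstep} yields
\[
D_k-D_{k-1}\le-\eta\ip{r_k}{g_k}+\eta\ip{r_k}{z_k}\le-\frac\eta2G_k+\frac\eta2\|z_k\|^2 .
\]
Adding $\eta m/\vartheta$ times \eqref{eq:V}, we get
\begin{equation}\label{eq:E}
\E_k\mathcal E_{k+1}\le\mathcal E_k-\frac\eta2V_k .
\end{equation}
Thus $\sum_k\E V_k\le2L\mathcal E_0$. By \eqref{eq:V}, $\E V_k$ is nonincreasing, which proves the bound in (a).

Almost surely, $\mathcal E_k$ converges and $\sum_kV_k<\infty$. Fix such a sample path. Then $D_k$ converges, $x_k$ is bounded, and both $r_k$ and $u_k+\xi=r_k-z_k$ are square summable. From
\[
y_k=y_0+\eta k\xi-\eta\sum_{j=1}^k(u_j+\xi)
\]
and \eqref{eq:obtuse} we get $\ip{y_k}{r_k}\le C\sqrt k\,\|r_k\|$ for $k\ge1$, with $C$ depending on the path. Choose a subsequence along which $\sqrt k\,\|r_k\|\to0$ and $x_k$ converges to some $x_\infty$. Then $Ax_\infty=\hat b$, so $\liminf f(x_k)\ge f(x_\infty)\ge f(\hat x)$ along it. Since
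\[
D_k=f(\hat x)-f(x_k)+\ip{y_k}{r_k},
\]
the limit of $D_k$ is zero. This proves (a).

Under \eqref{eq:EB} we have $D_k\le V_k/\sigma^2$. With \eqref{eq:V} this gives $\E_k\mathcal E_{k+1}\le\frac\eta2T_1V_k$. Inserting this into \eqref{eq:E} yields $(1+1/T_1)\E_k\mathcal E_{k+1}\le\mathcal E_k$. Since $D_k\le\mathcal E_{k+1}$, part (b) follows.
\end{proof}

Quantile-RaSK-MM \cite{ZZWZ} draws $i_k$ uniformly from the $qm$ rows with the smallest absolute residuals. If the corruptions are large and $qm$ is the number of uncorrupted rows, it removes both the corruptions and the inconsistent part of the noise.

\begin{corollary}
Let $f$ be finite, $\|a_i\|=1$, $\gamma>(m-1)\Lambda$ and $y_0=u_0=0$. Let $I$ be a set of $qm$ rows, and let $\hat x_I$ solve \eqref{eq:problem} for the subsystem $(A_I,\tilde b_I)$. Suppose that
\[
\Gamma=\min_{i\notin I}|a_i^T\hat x_I-\tilde b_i|-\max_{i\in I}|a_i^T\hat x_I-\tilde b_i|>0 .
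\]
Then \eqref{eq:proj} with quantile sampling converges to $\hat x_I$ with probability at least $1-8\mathcal E_0^I/\Gamma^2$. Here $\mathcal E_0^I$ is the quantity $\mathcal E_0$ for the subsystem with the same $L$. It does not depend on the entries of $\tilde b$ outside $I$.
\end{corollary}
\begin{proof}
While $\|x_k-\hat x_I\|<\Gamma/2$, the accepted set is $I$ and $u_k$ stays supported on $I$. The iteration is then RaSK-MM on the subsystem, with damping $(L-\|A_I\|_2^2)/2\ge\gamma$. By Theorem \ref{th:global} and the maximal inequality for nonnegative supermartingales, that iteration ever reaches $D_k\ge\Gamma^2/8$ with probability at most $8\mathcal E_0^I/\Gamma^2$.
\end{proof}

\subsection{The convergence analysis for incoherent systems}
Theorem \ref{th:global} needs steps so short that the residual changes little during a pass over the rows. Its best time constant is of order $m\kappa^2$. This matches the standard bound, counted in row accesses, for the linearized Bregman method, which is gradient descent on the dual \cite{Yin}. We now allow much longer steps.

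In this subsection $f$ is finite, $\xi\ne0$, and \eqref{eq:EB} holds. The iteration starts with one full-gradient step:
\begin{equation}\label{eq:start}
y_{-1}=0,\qquad u_0=g_{-1},\qquad y_0=-\eta u_0 .
\end{equation}
Define
\[
\mu=\max\{\|g\|_\infty/\|g\|\ \mid\ 0\ne g\in\mathcal R([A,\tilde b])\}.
\]
Then $\mu^2$ is the largest leverage score of $[A,\tilde b]$. We have $m\mu^2\ge1$, $\|Pe_i\|\le\mu$ and $\|g_k\|_\infty\le\mu\|g_k\|$. We also assume
\begin{equation}\label{eq:small}
m\mu^2\omega\le1/100,
\end{equation}
so that $\omega\le1/100$.

For all $k\ge0$, the vector $u_k$ is an orthogonal projection of $g_{k-1}$. Put
\[
U_k=\|u_k\|^2,\qquad p_k=Pu_k,\qquad t_k=\frac{\ip{g_{k-1}-g_k}{u_k}}{U_k},\qquad \zeta_k=g_k-(1-t_k)u_k .
\]
When we discuss a single step we drop the index $k$, and a subscript $i$ denotes an entry. Since $\ip{g_{k-1}}{u}=U$, we have $\zeta\perp u$. By \eqref{eq:coco}, and because $g_k-g_{k-1}\in\mathcal R(A)$,
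\begin{equation}\label{eq:t}
\|g_k-g_{k-1}\|\le\omega\|p\|,\qquad 0\le tU\le\omega\|p\|^2,\qquad \|g_k\|^2=(1-t)^2U+\|\zeta\|^2 .
\end{equation}
In particular $t\le\omega$. Let $\pi_i=u_i^2/U$ and $\bar e_i=e_i-(u_i/U)u$. Then $\bar e_i\perp u$, $\|\bar e_i\|^2=1-\pi_i$ and $\ip{g_k}{\bar e_i}=\zeta_i$. So if row $i$ is sampled,
\begin{equation}\label{eq:step}
u_{k+1}=(1-t)u+\frac{\zeta_i}{1-\pi_i}\bar e_i,\qquad U_{k+1}\ge(1-t)^2U+\zeta_i^2 .
\end{equation}
If $\pi_i=1$, then $\zeta_i=0$ and the second summand is omitted. Since $U_0\ge\|\xi\|^2$, induction shows that every $U_k$ is positive.

The rescaling can be large when one entry dominates $u_k$. We call step $k$ \emph{flat} if
\[
\max\{\|u_k\|_\infty,\|g_k\|_\infty\}\le\|u_k\|/20,
\]
and we let $\tau$ be the first step that is not flat. The first lemma shows that $\tau$ is large.

\begin{lemma}\label{lem:flat}
Let $\ell\ge1$ and $M=1600\ell^2$. If $\mu^2\le1/(8M)$ and $m\mu^2\omega\le1/(128M)$, then $\Prob(\tau\le N)\le2(m+N)e^{-\ell}$ for every integer $N\ge0$.
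\end{lemma}
\begin{proof}
We first show that $u_k$ does not become too short. Let $Y_k=U_k/(\mu^2\|g_{k-1}\|^2)$, so that $Y_0\ge8M$. Put $Y'=(1-t)^2U_k/(\mu^2\|g_k\|^2)$. By \eqref{eq:t}, $\|g_k\|\le(1+\omega)\|g_{k-1}\|$, and so $Y'\ge(1-4\omega)Y_k$. By \eqref{eq:step},
\[
Y_{k+1}\ge Y'+B,\qquad B=\min\{1,\zeta_{i_k}^2/(\mu^2\|g_k\|^2)\}.
\]
Suppose that $Y'<2M$. Then $Y_k\le4M$, so $Y'\ge Y_k-16\omega M$. Also $\|g_k-\zeta\|=\mu\sqrt{Y'}\|g_k\|\le\|g_k\|/2$. Clipping all entries at the level $\mu\|g_k\|$ is nonexpansive and fixes $g_k$. Hence the clipped $\zeta$ has norm at least $\|g_k\|/2$, and $\E_kB\ge1/(4m\mu^2)$. It follows that
\[
\E_ke^{-B}\le1-\tfrac12\E_kB\le e^{-16\omega M},
\]
and therefore $\E_ke^{-Y_{k+1}}\le e^{-Y_k}$. If instead $Y'\ge2M$, then $e^{-Y_{k+1}}\le e^{-2M}$. In both cases $\E_ke^{-Y_{k+1}}\le e^{-Y_k}+e^{-2M}$. Let $\tau_1$ be the first $k$ with $Y_k<M$. Optional stopping gives
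\[
\Prob(\tau_1\le N)\le(N+1)e^{-M}.
\]

We next show that no entry of $u_k$ becomes dominant. Put $h=4/M$, and let $\tau_2$ be the first $k$ with $\max_j\pi_{k,j}>h$. Consider $k<\min\{\tau_1,\tau_2\}$ and suppose that row $i$ is sampled. The new weight of entry $i$ satisfies
\[
s_i:=\frac{g_{k,i}^2}{\|g_k\|^2}\le\pi_{k+1,i}=\frac{g_{k,i}^2}{U_{k+1}}\le\frac1{Y_{k+1}} .
\]
The other entries are rescaled by a common factor. Thus, for $j\ne i$,
\[
\pi_{k+1,j}=\pi_j\frac{1-\pi_{k+1,i}}{1-\pi_i}\le\pi_je^{\beta_i},\qquad \beta_i=\pi_i+\pi_i^2-s_i .
\]
Both $(\pi_i)$ and $(s_i)$ sum to one and are bounded by $h$. So $|\beta_i|\le2h$, $\sum_i\beta_i\le h$ and $\sum_i\beta_i^2\le6h$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we find
\[
\sum_ie^{\ell\beta_i}\le m+\ell h+6\ell^2h\le m+\tfrac12 .
\]
Every term of this sum is at least $\frac12$, so $\sum_{i\ne j}e^{\ell\beta_i}\le m$ for each $j$. For $\Phi_k=\sum_j\pi_{k,j}^\ell$ we conclude that
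\[
\E_k\big[\Phi_{k+1}\mathbf 1_{\{k+1<\tau_1\}}\big]\le\Phi_k+(h/4)^\ell .
\]
We have $\Phi_0\le m(h/4)^\ell$ and $\Phi_{\tau_2}\ge h^\ell$. Stopping at $\tau_2$ gives
\[
\Prob(\tau_2\le N,\ \tau_2<\tau_1)\le(m+N)4^{-\ell}.
\]

Finally, every $k<\min\{\tau_1,\tau_2\}$ is flat, because $h\le1/400$ and $\|g_k\|_\infty\le(1+\omega)\|u_k\|/\sqrt M$. Adding the two probabilities proves the lemma.
\end{proof}

On flat steps the iteration dissipates an energy. Define
\[
H_k=D_{k-1}+\frac\theta2\|p_k\|^2+\frac{\|\xi\|^2-U_k}{8\Lambda},\qquad
Q_k=\frac\eta2\|p_k\|^2+\frac\theta2t_k\|p_k\|^2+\frac{\|\zeta_k\|^2}{12m\Lambda}.
\]

\begin{lemma}\label{lem:energy}
For every $k\ge0$,
\begin{gather}
H_k\ge\frac34D_{k-1}+\frac\theta2\|p\|^2+\frac{\|g_{k-1}-u\|^2}{8\Lambda},\qquad D_k\le3H_k,\label{eq:Hlow}\\
H_k\le2D_k+\theta\|p\|^2+\frac{\|\zeta\|^2}{4\Lambda}\le2D_k+3mQ_k.\label{eq:Hup}
\end{gather}
If step $k$ is flat, then $\E_kH_{k+1}\le H_k-Q_k$.
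\end{lemma}
\begin{proof}
Pythagoras' theorem gives $\|\xi\|^2-U=\|g_{k-1}-u\|^2-\|r_{k-1}\|^2$. With \eqref{eq:smooth}, this proves \eqref{eq:Hlow}. For \eqref{eq:Hup}, use $D_{k-1}\le2D_k+\eta\omega\|p\|^2$ and $\|g_{k-1}-u\|\le\|\zeta\|+\omega\|p\|$. The latter holds because $\|g_{k-1}-u\|$ and $\|\zeta\|$ are the distances of $g_{k-1}$ and $g_k$ from the line spanned by $u$.

Now let step $k$ be flat. By \eqref{eq:step},
\[
p_{k+1}=(1-t)p+\phi_{i_k},\qquad \phi_i=\frac{\zeta_i}{1-\pi_i}P\bar e_i .
\]
We have $\|P\bar e_i\|\le\mu+|u_i|\|p\|/U$. Flatness gives $\pi_i\le1/400$ and $\|\zeta\|_\infty\le\|u\|/10$. Hence
\begin{equation}\label{eq:S}
S:=\sum_i\|\phi_i\|^2\le\Big(\frac{400}{399}\Big)^2\Big(\mu\|\zeta\|+\frac{\|p\|}{10}\Big)^2\le3\mu^2\|\zeta\|^2+\frac{\|p\|^2}{40}.
\end{equation}
Since $\zeta\perp u$, we have $\sum_i\zeta_i\bar e_i=\zeta$. Therefore
\begin{equation}\label{eq:bias}
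\sum_i\phi_i=P\zeta+\psi,\qquad \psi=\sum_i\pi_i\phi_i,\qquad \|\psi\|\le\frac{\sqrt S}{20},\qquad P\zeta=r_k-(1-t)p .
\end{equation}
By \eqref{eq:Dstep}, \eqref{eq:t}, \eqref{eq:step} and \eqref{eq:bias}, the three parts of $H_k$ change as follows:
\begin{align*}
D_k-D_{k-1}&\le-\eta\ip{p}{\zeta}-\eta(1-t)\|p\|^2,\\
\frac\theta2\big(\E_k\|p_{k+1}\|^2-\|p\|^2\big)&=-\frac\theta2t(2-t)\|p\|^2+\eta(1-t)\ip{p}{\zeta+\psi}+\frac\eta2S,\\
\frac{U-\E_kU_{k+1}}{8\Lambda}&\le\frac\eta4\|p\|^2-\frac{\|\zeta\|^2}{8m\Lambda}.
\end{align*}
In the sum, the terms containing $\ip p\zeta$ leave only $-\eta t\ip p\zeta$. We estimate
\[
\eta t|\ip p\zeta|\le\frac\theta4t\|p\|^2+\frac{\omega^2}{m\Lambda}\|\zeta\|^2,\qquad
|\ip p\psi|\le\frac S2+\frac{\|p\|^2}{800}.
\]
By \eqref{eq:small} and \eqref{eq:S}, $\eta S\le0.03\|\zeta\|^2/(m\Lambda)+\eta\|p\|^2/40$. Using $t\le\omega\le0.01$, we arrive at
\[
\E_kH_{k+1}-H_k\le-0.7\,\eta\|p\|^2-0.7\,\theta t\|p\|^2-0.09\,\frac{\|\zeta\|^2}{m\Lambda}\le-Q_k .\qedhere
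\]
\end{proof}

The dissipation $Q_k$ does not contain $D_k$, so we add a cross term to obtain a rate. The factor $1-t$ in \eqref{eq:step} acts as extra friction and spoils the drift of this term. We compensate with a small negative power of $U_k$.

\begin{lemma}\label{lem:rate}
Let $0<\varepsilon\le\min\{1,\theta\sigma^2\}/400$ and $\nu=48\varepsilon^2/(\theta\sigma^2)$. With $\bar y$ as in Lemma \ref{lem:growth}, put
\[
W_k=H_k-\varepsilon\ip{\bar y_{k-1}}{p_k},\qquad R_k=\big(W_kU_k^{-\nu}\big)^{1/2}.
\]
Then $H_k/2\le W_k\le2H_k$ for all $k$. If step $k$ is flat and
\begin{equation}\label{eq:cond}
\|g_k\|^2\ge128\,\nu\Lambda H_k,
\end{equation}
then $\E_kR_{k+1}\le e^{-\varepsilon/(32m)}R_k$.
\end{lemma}
\begin{proof}
Let $X_k=-\ip{\bar y_{k-1}}{p_k}$. Lemma \ref{lem:growth} and \eqref{eq:Hlow} give $|X_k|\le2H_k/\sqrt{\theta\sigma^2}$, which proves the first claim.

Let step $k$ be flat. If $W_k=0$, then $H_{k+1}=0$ by Lemma \ref{lem:energy}, so assume $W_k>0$. We have
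\[
X_{k+1}-X_k=-\ip{\bar y_k-\bar y_{k-1}}{p}-\ip{\bar y_k}{p_{k+1}-p}.
\]
By Lemma \ref{lem:growth} and \eqref{eq:bias},
\[
\E_kX_{k+1}-X_k\le\eta\|p\|^2+t\|\bar y_k\|\|p\|-\frac{D_k}m+\frac1m\|\bar y_k\|\big(\|p\|+\|\psi\|\big).
\]
By \eqref{eq:S} and \eqref{eq:small}, $(\|p\|+\|\psi\|)^2\le3\|p\|^2+\mu^2\|\zeta\|^2\le6mQ_k/\theta$. So the last term is at most $D_k/(2m)+12Q_k/(\theta\sigma^2)$. Also $\eta\|p\|^2\le2Q_k$ and $\varepsilon(2+12/(\theta\sigma^2))\le1/4$. For the friction term, $D_k\le6W_k$ gives
\[
\varepsilon t\|\bar y_k\|\|p\|\le\frac\theta8t\|p\|^2+\frac{8\varepsilon^2}{\theta\sigma^2}tD_k\le\frac{Q_k}4+\nu tW_k .
\]
Together with Lemma \ref{lem:energy}, these estimates yield
\[
\E_kW_{k+1}\le W_k-\frac{Q_k}2-\frac{\varepsilon D_k}{2m}+\nu tW_k .
\]
By \eqref{eq:Hup}, $Q_k/4+\varepsilon D_k/(2m)\ge\varepsilon W_k/(8m)$. By \eqref{eq:t}, $Q_k/4\ge mt^2U/(8\Lambda)$. Hence
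\begin{equation}\label{eq:W}
\frac{\E_kW_{k+1}}{W_k}\le\exp\Big(-\frac\varepsilon{8m}+\nu t-\frac{mt^2U}{8\Lambda W_k}\Big).
\end{equation}

Next, $U_{k+1}/U\ge(1-t)^2(1+\zeta_{i_k}^2/U)$, where $\zeta_{i_k}^2/U\le1/100$. Note that $\nu\le\varepsilon/8$. We use $(1-t)^{-2\nu}\le e^{3\nu t}$, the bound $(1+a)^{-\nu}\le1-\nu a/2$ for $0\le a\le1/100$, and $\|\zeta\|^2\ge\|g_k\|^2-U$. They give
\begin{equation}\label{eq:U}
\E_k\Big(\frac{U_{k+1}}U\Big)^{-\nu}\le\exp\Big(3\nu t+\frac\nu{2m}-\frac{\nu\|g_k\|^2}{2mU}\Big).
\end{equation}
By the arithmetic--geometric mean inequality and \eqref{eq:cond},
\[
\frac{mt^2U}{8\Lambda W_k}+\frac{\nu\|g_k\|^2}{2mU}\ge\frac t2\sqrt{\frac{\nu\|g_k\|^2}{\Lambda W_k}}\ge4\nu t .
\]
So the exponents in \eqref{eq:W} and \eqref{eq:U} sum to at most $-\varepsilon/(16m)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:fast}
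There are absolute constants $C,c>0$ with the following property. Let $f$ be finite, let $\xi\ne0$, assume \eqref{eq:EB}, and start the iteration by \eqref{eq:start}. For $0<\rho\le1/2$ put
\[
\ell_0=\log\Big(\frac{m\kappa}\rho\log\Big(3+\frac{\Lambda D(0)}{\|\xi\|^2}\Big)\Big),\qquad
T_\infty=m+\frac\gamma{\sigma^2},\qquad T=\sqrt{m\kappa^2\,T_\infty}.
\]
If $C\ell_0^2\,m\mu^2\Lambda\le\gamma\le m\Lambda$, then with probability at least $1-\rho$,
\[
D_k\le C\,m\rho^{-3}D(0)\,e^{-ck/T}\quad\text{for all }k\ge0,
\qquad\text{and}\qquad
\limsup_{k\to\infty}\frac{\log D_k}k\le-\frac c{T_\infty}.
\]
\end{theorem}

\begin{proof}
The hypothesis gives $\mu^2\le1/(C\ell_0^2)$, $m\mu^2\omega\le1/(C\ell_0^2)$ and $\theta\Lambda\ge1/3$. For large $C$, therefore, \eqref{eq:small} holds, $\mu\le1/50$ and $L\le3\gamma$. Put
\[
J=\Lambda(\sigma^{-2}+\theta),\qquad \varepsilon=10^{-3}\sqrt{\theta\sigma^2/J},\qquad\text{so that}\quad \nu=48\cdot10^{-6}/J .
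\]
This $\varepsilon$ is admissible in Lemma \ref{lem:rate}, since $J\ge\theta\sigma^2$ and $J\ge1/(3\theta\sigma^2)$. Moreover
\[
m/\varepsilon=10^3\kappa\sqrt{m(m+L/\sigma^2)}\le2000\min\{T,m\kappa^2\}.
\]
By \eqref{eq:Hup}, \eqref{eq:EB} and \eqref{eq:t}, we have $\Lambda H_k\le3J\|g_k\|^2$. Hence \eqref{eq:cond} holds at every step.

It follows that $H_{k\wedge\tau}$ and $e^{\varepsilon(k\wedge\tau)/(32m)}R_{k\wedge\tau}$ are nonnegative supermartingales. Let $\rho_1=\rho/3$. With probability at least $1-2\rho_1$, neither of them ever exceeds $1/\rho_1$ times its initial value. We work on this event.

By \eqref{eq:start} and \eqref{eq:smooth},
\[
H_0\le(1+\theta\Lambda)D(0)\le mD(0),\qquad \Lambda H_0\le JU_0 .
\]
For $k\le\tau$ we thus have $U_k\le\|\xi\|^2+2\Lambda D_{k-1}\le(1+3J)U_0/\rho_1$, and so $(U_k/U_0)^\nu\le2/\rho_1$. The bound on $R_k$ now gives
\begin{equation}\label{eq:decay}
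H_k\le8\rho_1^{-3}\,mD(0)\,e^{-\varepsilon k/(16m)}\qquad(k\le\tau).
\end{equation}

A step with small energy is automatically flat. Indeed, \eqref{eq:Hlow} and \eqref{eq:smooth} show that $\|u_k+\xi\|$ and $\|g_k+\xi\|$ are at most $5\sqrt{\Lambda H_k}$. If $\Lambda H_k\le\|\xi\|^2/40000$, both are at most $\|\xi\|/40$. Since $\|\xi\|_\infty\le\|\xi\|/50$, step $k$ is then flat.

Let $N$ be the first $k\ge0$ at which the right side of \eqref{eq:decay} is at most $\|\xi\|^2/(40000\Lambda)$. By the previous paragraph, either $\tau<N$ or $\tau=\infty$. Since $m/\varepsilon\le2000m\kappa^2$, the number $\ell=\log(2(m+N)/\rho_1)$ lies between $1$ and an absolute multiple of $\ell_0$. For large $C$, Lemma \ref{lem:flat} therefore gives $\Prob(\tau\le N)\le\rho_1$. So with probability at least $1-\rho$ we have $\tau=\infty$, and \eqref{eq:decay} holds for all $k$. As $D_k\le3H_k$, the first claim follows.

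For the second claim, apply Lemma \ref{lem:rate} with $\varepsilon'=\min\{1,\theta\sigma^2\}/400$, and call the resulting sequence $R_k'$. Because $\|g_k\|\ge\|\xi\|$, condition \eqref{eq:cond} holds whenever $128\Lambda H_k\le\|\xi\|^2$. For each $j$, stop the process $e^{\varepsilon'k/(32m)}R_k'$, $k\ge j$, when this inequality or flatness first fails. The stopped process is a nonnegative supermartingale, so it is almost surely bounded. On the event above, $H_k\to0$ and $U_k\to\|\xi\|^2$, and for some $j$ the process is never stopped. Hence $H_k=O(e^{-\varepsilon'k/(16m)})$ almost surely on that event. Finally, $m/\varepsilon'\le1200\,T_\infty$.
\end{proof}

\begin{remark}
We have $\mu^2\le\max_i\|Pe_i\|^2+\|\xi\|_\infty^2/\|\xi\|^2$. Suppose that $A$ has rank $d\le m/2$ and leverage scores $O(d/m)$, and that the noise is white Gaussian. Then $m\mu^2=O(d+\log m)$ with high probability. If $m/d$ is large enough for Theorem \ref{th:fast} to apply, the smallest admissible $\gamma$ gives, up to logarithms,
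\[
T\approx m\kappa+\sqrt{md}\,\kappa^2,\qquad T_\infty\approx m+d\kappa^2 .
\]
For comparison, Theorem \ref{th:global} gives $m\kappa^2$. The bound of \cite{SL} for RaSK on a consistent system is of order $\|A\|_F^2/\sigma^2\le d\kappa^2$.
\end{remark}

\section{Examples below the threshold}\label{sec:lower}
In this section $f(x)=\frac12\|x\|^2$. For an integer $2\le K\le m$, let $A\in\R^{m\times(m-K+1)}$ have its first $K$ rows equal to $e_1^T$ and its other rows equal to $e_2^T,\dots,e_{m-K+1}^T$. The rows have unit norm and $\Lambda=K$. For $s\in\R$ put
\begin{equation}\label{eq:example}
\hat x=se_1,\qquad \xi=(K-1,\underbrace{-1,\dots,-1}_{K-1},0,\dots,0)^T,\qquad \tilde b=A\hat x+\xi .
\end{equation}
So one quantity is measured $K$ times, and one of the measurements is an outlier.

Consider the start $x_0=\hat x+he_1$, $u_0=-\xi$, which is the fixed point when $h=0$. If $\gamma>(m-1)\Lambda$, Theorem \ref{th:global} gives $\sup_k\E\|x_k-\hat x\|^2\le(1+4/\vartheta)h^2$. Part (a) below shows that no bound of this form holds when $\gamma$ is smaller by a constant factor.

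\begin{theorem}\label{th:lower}
Consider the iteration \eqref{eq:proj} on the system \eqref{eq:example}.
\begin{enumerate}[(a)]
\item Let $0<\gamma<(m-9)\Lambda/16$, $x_0=\hat x+he_1$ and $u_0=-\xi$. Then
\[
\lim_{h\to0}\ h^{-2}\sup_k\E\|x_k-\hat x\|^2=\infty .
\]
\item Let $K=2$, $m\ge100$ and $y_0=u_0=0$. Let $0<\gamma\le m/30-1$ have distance at least $1/m$ from the integers. Then $\Prob(x_k\to\hat x)=0$ for all but countably many $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $x_k=\hat x+h_ke_1$ for a scalar $h_k$, and $u_k$ and $g_k$ are supported on the first $K$ entries.

(a) No $e_i$ is parallel to $\xi$, so each step is a smooth map near the fixed point. For fixed $k$ there are finitely many index sequences. It therefore suffices to show that $\sup_k\E h_k^2=\infty$ for the linearized iteration with $h_0=1$.

Let $z=g-u$. Let $a$ and $d$ be the averages of the first $K$ entries of $u$ and $z$, so that $d=h-a$. To first order, sampling row $i$ removes from $z$ its projection onto $\operatorname{span}\{e_i,\xi\}$ and adds it to $u$. The update of $x$ then adds a vector in $\mathcal R(A)$ to $z$. So $z$ stays orthogonal to $\xi$, which means that $z_1=d$ and $\sum_{j=2}^Kz_j=(K-1)d$.

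The projection is $z_i(e_i-\xi_i\xi/\|\xi\|^2)/(1-\xi_i^2/\|\xi\|^2)$, and $\|\xi\|^2=K(K-1)$. Hence $a$ increases by $d$ if $i=1$, by $z_i/(K-\frac1{K-1})$ if $2\le i\le K$, and not at all otherwise.

Condition on the times at which row $1$ is sampled. By Jensen's inequality it suffices to treat the conditional means, which we still call $h,a,d$. They start from $(h,a)=(1,0)$ and obey
\[
a^+=a+\chi d,\qquad h^+=h-\omega a^+,\qquad d^+=(1-\chi)d-\omega a^+ .
\]
The gains $\chi$ are independent across steps. Each equals $1$ with probability $1/m$, and otherwise equals
\[
\frac{K-1}{(m-1)(K-\frac1{K-1})}\le\frac1{m-1}.
\]
Their moments $\chi_1=\E\chi$ and $\chi_2=\E\chi^2$ satisfy $1/m\le\chi_2\le\chi_1\le2/m$.

Put $B=\omega(1/\chi_1-1/2)$. The assumption on $\gamma$ says that $\omega(m-1)>8$, so $B>4$. For $F=d(d+\omega a)+Ba^2$, direct expansion gives
\[
F^+-F=\big[(B+1)\chi^2-2\chi-\omega(\chi-\chi^2)\big]d^2+\big[2B\chi-\omega(2-\chi)\big]ad .
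\]
The second bracket has mean zero. Since $\omega\le1$, the first has mean at least $(B-4)/m$. Thus
\[
\E F_{k+1}\ge\E F_k+\frac{B-4}m\,\E d_k^2,\qquad F_0=1 .
\]
Suppose that $\E h_k^2$ is bounded. Then so are $\E a_k^2$ and $\E F_k$, and hence $\E d_k^2\to0$. The recursion for $d$ gives $\E a_k^2\to0$, so $\E F_k\to0$. This contradicts $\E F_k\ge1$.

(b) Put $N=\gamma+1=L/2$. The first two entries of $g_k$ are $h_k-1$ and $h_k+1$. Assume $s\ne\pm1$. Nothing moves until row 1 or row 2 is sampled. After that, each step multiplies the residual of this row by $1-\eta$, until the other of the two rows is sampled. At that step the span contains $e_1$ and $e_2$, so $u_{k+1}=g_k$. We call this a renewal. For each index sequence, $h$ at the first renewal is a nonconstant affine function of $s$.

Consider a renewal with $h\ne\pm1$. Every later step with $i>2$ multiplies $u$ by $1-h^2/(N(1+h^2))>0$. The next sample of row 1 or 2 is again a renewal. If it occurs $Z$ steps later, then $h$ has become
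\[
\varphi_Z(h)=h\Big[1-\frac1N\sum_{j=0}^{Z-1}\Big(1-\frac{h^2}{N(1+h^2)}\Big)^j\Big].
\]
The gaps $Z$ are independent geometric variables with parameter $2/m$. Each $\varphi_Z$ is a rational function with $\varphi_Z'(0)=1-Z/N\ne0$, so it is nonconstant. Hence, outside a countable set of $s$, no index sequence produces $h\in\{0,\pm1\}$ at a renewal.

We claim that $\E\log|1-Z/N|>0$. Each value of $Z$ has probability at most $2/m$. The integer nearest to $N$ has distance at least $1/m$, and for $j\ge2$ the $j$-th nearest has distance at least $j/4$. So for $v>2/m$ the $v$-quantile of $|Z-N|$ is at least $vm/8$. Therefore
\[
\E\log\frac{|Z-N|}m\ge-\frac{4\log m}m+\int_0^1\log\frac v8\,dv>-3.3>-\log30,
\]
and the claim follows from $N\le m/30$.

Choose an integer $Z_0>N$ such that $c_0=\E\log|1-\min\{Z,Z_0\}/N|>0$. The sum in $\varphi_Z$ increases with $Z$. So for all sufficiently small $h\ne0$ and all $Z$,
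\[
\log|\varphi_Z(h)/h|\ge\log|1-\min\{Z,Z_0\}/N|-c_0/2 .
\]
If $h_k\to0$, this inequality applies at all late renewals. The strong law of large numbers then forces $\log|h|\to+\infty$ along the renewals, outside a null set. Hence $h_k\to0$ has probability zero.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item For $K=m$, all leverage scores of $A$ equal $1/m$, while $\mu=1$. So incoherence of $A$ alone does not lower the stability threshold.
\item Part (b) covers the values $\gamma=0.01$ and $\gamma=0.1$ used in the experiments of \cite{ZZWZ}. For these values, failure to converge on some inconsistent systems is a property of the iteration \eqref{eq:proj} itself.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:end}
The minimal dual function principle performs variance reduction. For $\gamma>(m-1)\|A\|_2^2$, its momentum converges to a multiple of the least-squares residual and RaSK-MM solves \eqref{eq:problem} with no horizon. This order of damping is necessary for mean-square stability in the worst case. Under the assumptions of Theorem \ref{th:fast}, it can be reduced by the factor $\mu^2$, up to logarithms.

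Several questions remain open. We do not know whether the full first step and the logarithms in Theorem \ref{th:fast} are needed, or whether the time constant $T_\infty$ is valid from the start. For quantile sampling, our result requires large corruptions and an exactly matched quantile.

\begin{thebibliography}{99}\small
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{CEG} Y. Censor, P. P. B. Eggermont, and D. Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numer. Math.}, 41:83--92, 1983.
\bibitem{CWZ} S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
\bibitem{EGW} E. N. Epperly, G. Goldshlager, and R. J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.
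\bibitem{GOP} M. G\"urb\"uzbalaban, A. Ozdaglar, and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. \emph{SIAM J. Optim.}, 27:1035--1048, 2017.
\bibitem{HMR} F. Hanzely, K. Mishchenko, and P. Richt\'arik. SEGA: Variance reduction via gradient sketching. In \emph{Advances in Neural Information Processing Systems 31}, 2018.
\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem{LW} D. A. Lorenz and M. Winkler. Minimal error momentum Bregman-Kaczmarz. \emph{Linear Algebra Appl.}, 709:416--448, 2025.
\bibitem{MMGS} F. Meier, A. Mujika, M. M. Gauy, and A. Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv:1910.05268, 2019.
\bibitem{Needell} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010.
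\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem{SLB} M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.}, 162:83--112, 2017.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. \emph{Math. Program.}, 173:509--536, 2019.
\bibitem{SLTW} F. Sch\"opfer, D. A. Lorenz, L. Tondji, and M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. \emph{Linear Algebra Appl.}, 652:132--154, 2022.
\bibitem{SR} S. Shvaiko and E. Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
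\bibitem{TTL} L. Tondji, I. Tondji, and D. Lorenz. Adaptive Bregman--Kaczmarz: an approach to solve linear inverse problems with independent noise exactly. \emph{Inverse Problems}, 40:095006, 2024.
\bibitem{XQH} J. Xie, H.-D. Qi, and D. Han. Efficient variance reduction for randomized Kaczmarz methods via residual-tracking control variates. arXiv:2610.39537, 2026.
\bibitem{Yin} W. Yin. Analysis and generalizations of the linearized Bregman method. \emph{SIAM J. Imaging Sci.}, 3:856--877, 2010.
\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45:1259--1286, 2024.
\bibitem{ZZWZ} L. Zhang, J. Zeng, H. Wang, and H. Zhang. Adaptive momentum via minimal dual function for accelerating randomized sparse Kaczmarz. arXiv:2603.29276, 2026.
\end{thebibliography}

\end{document}
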